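# Error Propagation in the Scaling, Splitting and Squaring Method: A Short Proof and a Corrected Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, with one exponent corrected, of the error propagation theorem of Bader, Blanes and Seydaoğlu for splitting methods of order $(p_1,p_2)$ applied to a perturbed matrix $A=D+\varepsilon B$. For small $h$ and $\varepsilon$, the error after $n$ steps of size $h$ is $\mathcal O(h^{p_1}\varepsilon+nh^{p_2+1}\varepsilon^2)$, as long as the exact solution stays bounded and $nh^{p_2+1}\varepsilon^2$ is small. Both conditions are automatic in the original setting $h=1/n$. The proof consists of one division of scalar power series and one telescoping sum. It uses neither the Baker–Campbell–Hausdorff formula nor eigenvectors, and $A$ need not be diagonalizable. The original inequality has $h^{p_1+1}\varepsilon$ as its first term and is false in general. We show that it holds exactly when an explicit matrix vanishes.

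**Key words.** matrix exponential, scaling and squaring, splitting method, error propagation

## 1. Introduction

Scaling and squaring computes the exponential of a matrix $A\in\mathbb C^{d\times d}$ by approximating $e^{hA}$ and raising the result to the power $n=1/h=2^s$. Suppose that $A=D+\varepsilon B$, where $D$ is easy to exponentiate and $\varepsilon>0$ is small. For this case, Bader, Blanes and Seydaoğlu [1] take as approximation a splitting method

$$
S=e^{ha_1D}e^{hb_1\varepsilon B}\cdots e^{ha_mD}e^{hb_m\varepsilon B},\qquad \sum_i a_i=\sum_i b_i=1,
\tag{1.1}
$$

with real or complex coefficients and with local error $\mathcal O(h^{p_1+1}\varepsilon+h^{p_2+1}\varepsilon^2)$, $p_1\ge p_2$. Their main theoretical result is that the part of this error which is linear in $\varepsilon$ does not accumulate. It is stated in [1, Theorem 1] as

$$
\|e^A-S^n\|\le C_1h^{p_1+1}\varepsilon+nC_2h^{p_2+1}\varepsilon^2,\qquad h=1/n,
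\tag{1.2}
$$

for diagonalizable $A$ with bounded exponential and for sufficiently small $h$ and $\varepsilon$, with $C_1,C_2$ independent of both.

Inequality (1.2) cannot be proved as printed, since it fails for the Strang method on a $2\times2$ matrix (Section 3.1). Its first term has to be $C_1h^{p_1}\varepsilon$. The extra power of $h$ enters because the processor in [1, (3.3)] differs from the identity by $\mathcal O(h^{p_1}\varepsilon)$, whereas the proof uses $\mathcal O(h^{p_1+1}\varepsilon)$.

For fixed $D,B$ and $h=1/n$, the corrected inequality follows by simply adding up $n$ local errors. This would miss the point of the theorem, namely that $C_1$ does not grow when the squaring is continued at fixed $h$, as it is in the example of [1, §3.1]. We therefore prove the corrected bound with $n$ and $h$ independent. The same computation gives (1.2) itself for every method and every pair $D,B$ for which it is true.

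The argument in [1] expands $\log S$ by the Baker–Campbell–Hausdorff (BCH) formula, removes the terms linear in $\varepsilon$ by a conjugation, and compares the eigenvalues and eigenvectors of the resulting kernel with those of $A$. The eigenvector estimate is asserted there without proof, and estimates of this kind depend on the separation of the eigenvalues. We replace all three steps by writing the local error as

$$
S-U=UW-WS+R,\qquad U=e^{hA},
$$

with $W=\mathcal O(h^{p_1}\varepsilon)$ and $R=\mathcal O(h^{p_2+1}\varepsilon^2)$. With $U$ on the left of $W$ and $S$ on its right, the terms containing $W$ cancel exactly between consecutive steps.

The ingredients have well-known precursors. The matrix $W$ is, up to sign, the first-order part of a processor or symplectic corrector [8, 10], and it is the idea of [1] to explain the error propagation by such a map. For the Strang method, the partial sums of our series for $W$ are the correctors in [2, Proposition 1]. Telescoping sums and summation by parts are standard tools for global errors. In quantum simulation, the cancellation of commutator errors between steps was shown for the first-order formula in [6, 9]. For higher orders, Y.-H. Chen [5] sums a geometric series in the adjoint action, leaving a remainder $\mathcal O(n^2\|S-U\|^2)$, and B. Chen et al. [4] use the spectral decomposition of an effective Hamiltonian, with an application to the perturbed Strang method. These cancellation results concern unitary evolutions. So do the recent explicit bounds of Casas and Murua [3], where the global error is estimated by $n$ times the local one. Our contribution is a direct argument which covers all methods (1.1) and arbitrary matrices.

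Section 2 derives the above form of the local error. Section 3 proves the theorem and determines when (1.2) holds, and Section 4 gives the conclusions. The appendix treats modified splittings and the restriction on the number of steps.

## 2. The local error of perturbed systems: $(p_1,p_2)$ methods

Expanding all exponentials, we write $S-U$ as a series of words in the noncommuting symbols $hD$ and $h\varepsilon B$. Every word that occurs contains $B$, because $S=U=e^{hD}$ for $\varepsilon=0$. As in [1, 7], the method has *order* $(p_1,p_2)$, with $p_1\ge p_2\ge1$, if the words with exactly one $B$ occur only at lengths greater than $p_1$, and those with two or more only at lengths greater than $p_2$. This is a condition on the coefficients $a_i,b_i$.

Let $\|\cdot\|$ be an operator norm, and fix $h_0>0$ with $h_0\|D\|<\pi$. The estimates of this section are uniform for $0<h\le h_0$ and $0<\varepsilon\le1$, with constants depending only on the method, $h_0$, $\|D\|$ and $\|B\|$. Indeed, the expansions of $S$ and $U$ converge at $h=h_0$, $\varepsilon=1$ even after all matrices and coefficients are replaced by their norms and moduli. Any collection of terms divisible by $h^k\varepsilon^j$ therefore sums to $\mathcal O(h^k\varepsilon^j)$.

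A word with a single $B$ is determined by the number of factors $D$ on either side of it. We can thus record such words with two commuting variables,

$$
\langle F\rangle=\sum_{j,k\ge0}F_{jk}\,(hD)^j(h\varepsilon B)(hD)^k
\qquad\text{for}\qquad F(x,y)=\sum_{j,k\ge0}F_{jk}x^jy^k .
$$

When the series is absolutely convergent, $\langle e^xF\rangle=e^{hD}\langle F\rangle$ and $\langle e^yF\rangle=\langle F\rangle e^{hD}$.

Put $c_i=a_1+\dots+a_i$. The part of $S$ linear in $\varepsilon$ is $\sum_ib_ie^{c_ihD}(h\varepsilon B)e^{(1-c_i)hD}$. The corresponding part of $U$ is recorded by $\sum_{j,k}x^jy^k/(j+k+1)!=(e^x-e^y)/(x-y)$. Hence

$$
S-U=\langle f\rangle+\mathcal O(h^{p_2+1}\varepsilon^2),\qquad
f(x,y)=\sum_{i=1}^m b_ie^{c_ix+(1-c_i)y}-\frac{e^x-e^y}{x-y},
\tag{2.1}
$$

where, by the order conditions, $f$ has no terms of degree less than $p_1$.

We now divide $f$ by $e^x-e^y$. Since $f(x,y)=e^yf(x-y,0)$, we have

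$$
f(x,y)=(e^x-e^y)\,g(x-y),\qquad g(z)=\frac{f(z,0)}{e^z-1}=\sum_{k\ge p_1-1}g_kz^k .
\tag{2.2}
$$

The last series converges for $|z|<2\pi$, because the only zero of $e^z-1$ in this disc is the simple zero at the origin, where the entire function $f(z,0)$ vanishes to order at least $p_1$.

Set $W=\langle g(x-y)\rangle$. As $2h_0\|D\|<2\pi$, this series converges absolutely, and

$$
\|W\|\le h\varepsilon\|B\|\sum_{k\ge p_1-1}|g_k|\,(2h\|D\|)^k=\mathcal O(h^{p_1}\varepsilon).
$$

By (2.2), $\langle f\rangle=e^{hD}W-We^{hD}$. Both $U$ and $S$ equal $e^{hD}+\mathcal O(h\varepsilon)$, so that $\langle f\rangle=UW-WS+\mathcal O(h^{p_1+1}\varepsilon^2)$. Since $p_1\ge p_2$, equation (2.1) becomes

$$
S-U=UW-WS+R,\qquad W=\mathcal O(h^{p_1}\varepsilon),\qquad R=\mathcal O(h^{p_2+1}\varepsilon^2).
\tag{2.3}
$$

## 3. Error propagation by telescoping

Summing (2.3) over the steps gives the main result.

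**Theorem 1.** *Let $A=D+\varepsilon B$ with arbitrary $D,B\in\mathbb C^{d\times d}$, and let $S$ be a splitting method (1.1) of order $(p_1,p_2)$. Fix $M\ge1$ and $h_0>0$ with $h_0\|D\|<\pi$. There are positive constants $\varepsilon_0,\delta,C_1,C_2$, depending only on the method, $M$, $h_0$, $\|D\|$ and $\|B\|$, such that*

$$
\|e^{nhA}-S^n\|\le C_1h^{p_1}\varepsilon+nC_2h^{p_2+1}\varepsilon^2
\tag{3.1}
$$

*whenever $0<h\le h_0$, $0<\varepsilon\le\varepsilon_0$, and*

$$
\text{(a)}\quad\max_{0\le k\le n}\|e^{khA}\|\le M,\qquad\qquad
\text{(b)}\quad nh^{p_2+1}\varepsilon^2\le\delta .
$$

*Condition (b) can be omitted if also $\|S^k\|\le M$ for $0\le k\le n$.*

*Proof.* Insert (2.3) into the identity $S^n-U^n=\sum_{k=0}^{n-1}U^{n-1-k}(S-U)S^k$. The terms containing $W$ are $U^{n-k}WS^k-U^{n-k-1}WS^{k+1}$. They telescope and leave

$$
S^n-U^n=U^nW-WS^n+\sum_{k=0}^{n-1}U^{n-1-k}RS^k .
\tag{3.2}
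$$

If the powers of $S$ are bounded by $M$, this already gives (3.1). In general, let $\mu=\max_{0\le k\le n}\|S^k-U^k\|$, so that $\|S^k\|\le M+\mu$ for $k\le n$. Applying (3.2) to every exponent up to $n$, we get

$$
\mu\le2M\|W\|+nM^2\|R\|+\bigl(\|W\|+nM\|R\|\bigr)\mu .
$$

By (2.3) and (b), the last bracket is at most $1/2$ if $\varepsilon_0\le1$ and $\delta$ are chosen small enough. Then $\mu\le4M\|W\|+2nM^2\|R\|$, and (3.1) follows from (2.3). $\square$

The two sources of error described in [1] are visible in (3.2). The term of order $\varepsilon$ comes from the two ends of the sum, and only the terms of order $\varepsilon^2$ are added $n$ times.

In the setting of [1, Theorem 1], where $h=1/n$, conditions (a) and (b) are no restriction: (a) holds with $M=e^{\|D\|+\|B\|}$, and (b) holds as soon as $\varepsilon^2\le\delta$. For general $n$, condition (a) follows from the hypotheses used in [1]. If $A=Q\Lambda Q^{-1}$ with $\Lambda$ diagonal and $\|e^{nhA}\|\le M_0$, then $|e^{kh\lambda}|\le\max(1,M_0)$ for each eigenvalue $\lambda$ and each $k\le n$. In the spectral norm we may thus take $M=\|Q\|\|Q^{-1}\|\max(1,M_0)$.

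If $D$ and $B$ are skew-Hermitian and the coefficients are real, then $U$ and $S$ are unitary, and (3.1) holds for all $n$.

### 3.1. The exponent of the first term

We return to $h=1/n$ and read off from (3.2) the term which is missing in (1.2). Write $[D^0,B]=B$ and $[D^{k+1},B]=[D,[D^k,B]]$, and define

$$
\gamma=\frac1{p_1!}\Bigl(\sum_{i=1}^m b_ic_i^{p_1}-\frac1{p_1+1}\Bigr),\qquad
\Gamma=\gamma\,\bigl[e^D,[D^{p_1-1},B]\bigr].
$$

**Corollary 2.** *Fix $D$, $B$ and a method (1.1) of order $(p_1,p_2)$. For all sufficiently small $h=1/n$ and $\varepsilon$,*

$$
\bigl\|S^n-e^A-h^{p_1}\varepsilon\,\Gamma\bigr\|\le C_1h^{p_1+1}\varepsilon+nC_2h^{p_2+1}\varepsilon^2,
\tag{3.3}
$$

*with constants independent of $h$ and $\varepsilon$. An estimate of the form (1.2) holds for all sufficiently small $h=1/n$ and $\varepsilon$ if and only if $\Gamma=0$.*

*Proof.* The coefficient of $z^{p_1}$ in $f(z,0)$ is $\gamma$, so $g_{p_1-1}=\gamma$. Since $\langle(x-y)^k\rangle=h^{k+1}\varepsilon[D^k,B]$, it follows that

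$$
W=\gamma h^{p_1}\varepsilon[D^{p_1-1},B]+\mathcal O(h^{p_1+1}\varepsilon).
$$

We have $U^n=e^A=e^D+\mathcal O(\varepsilon)$. By Theorem 1, also $S^n=e^D+\mathcal O(\varepsilon)$, and the powers $S^k$, $k\le n$, are uniformly bounded. Substitution into (3.2) gives

$$
S^n-e^A=h^{p_1}\varepsilon\,\Gamma+\mathcal O\bigl(h^{p_1+1}\varepsilon+h^{p_1}\varepsilon^2+nh^{p_2+1}\varepsilon^2\bigr).
$$

This is (3.3), because $h^{p_1}\le h^{p_2}=nh^{p_2+1}$.

If $\Gamma=0$, then (3.3) is (1.2). Conversely, (1.2) and (3.3) together imply $\|\Gamma\|=\mathcal O(h+h^{p_2-p_1}\varepsilon)$. Letting first $\varepsilon\to0$ and then $h\to0$ gives $\Gamma=0$. $\square$

By (3.3), the printed bound also holds for any $\Gamma$ when the small parameters are restricted to $\varepsilon\ge h^{p_1-p_2}$, since the missing term is then absorbed by the second one. Its failure in general can be checked directly.

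**Example.** Take the Strang method $S=e^{hD/2}e^{h\varepsilon B}e^{hD/2}$, of order $(2,2)$, with

$$
D=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
$$

The matrix $A$ has eigenvalues $0$ and $-1$, and

$$
e^{tA}=\begin{pmatrix}1&\varepsilon(1-e^{-t})\\0&e^{-t}\end{pmatrix},\qquad
S=\begin{pmatrix}1&h\varepsilon e^{-h/2}\\0&e^{-h}\end{pmatrix}.
$$

Thus $A$ is diagonalizable and $e^{tA}$ is bounded for $t\ge0$. For $h=1/n$, a geometric sum yields

$$
S^n-e^A=\varepsilon(1-e^{-1})\Bigl(\frac{h}{2\sinh(h/2)}-1\Bigr)B
=-\frac{1-e^{-1}}{24}\,h^2\varepsilon B+\mathcal O(h^4\varepsilon),
$$

in agreement with (3.3) and $\gamma=-1/24$. Along $\varepsilon=h=2^{-s}$, the error is of exact order $h^3$, while the right-hand side of (1.2) equals $(C_1+C_2)h^4$.

## 4. Conclusions

The error propagation result of [1], with its first exponent corrected, follows from the scalar factorization (2.2) and the telescoping identity (3.2). For small $h$ and $\varepsilon$, it holds for arbitrary matrices and uniformly in the number of steps, as long as the exact solution stays bounded and $nh^{p_2+1}\varepsilon^2$ is small. No eigenvalue gaps or eigenvector bases enter the proof. The inequality as originally printed is valid precisely when $\Gamma=0$. The correction does not affect the qualitative conclusion of [1] that only the errors of order $\varepsilon^2$ accumulate under squaring.

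## Appendix A. Further remarks

### A.1. Modified splittings

Some schemes in [1] replace $b_iB$ in (1.1) by a finite sum $\sum_k\beta_{ik}h^k[D^k,B]$. In (2.1), this replaces $b_i$ by the polynomial $\sum_k\beta_{ik}(x-y)^k$, and the relation $f(x,y)=e^yf(x-y,0)$ is preserved.

One may also evaluate the exponentials containing $B$ by a Taylor or Padé approximant $r(z)=1+z+\mathcal O(z^2)$. This leaves $f$ unchanged, and the expansions still converge absolutely for small $\varepsilon$. In both cases Theorem 1 holds with the same proof, where $(p_1,p_2)$ is the order of the scheme actually used.

### A.2. On the number of steps

Condition (b) cannot be dropped for all methods (1.1). With $\mathrm i=\sqrt{-1}$, let

$$
D=\begin{pmatrix}\mathrm i&0\\0&-\mathrm i\end{pmatrix},\qquad
B=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
a_1=1+\tfrac{\mathrm i}2,\quad a_2=-\tfrac{\mathrm i}2,\quad b_1=b_2=\tfrac12 .
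$$

The method has order $(1,1)$, the matrix $e^{tA}$ is unitary, and $\det S=1$. From $B^2=-I$ and $BD=-DB$ we obtain

$$
\operatorname{tr}S=2\cos^2(h\varepsilon/2)\cos h-2\sin^2(h\varepsilon/2)\cos\bigl((1+\mathrm i)h\bigr).
$$

This number is not real for $0<h<\pi$ and $0<\varepsilon\le1$. The eigenvalues $\lambda$ and $1/\lambda$ of $S$ therefore do not lie on the unit circle, and $\|S^n\|$ grows exponentially with $n$.
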